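# A Sharp Threshold Between Convex and NP-Hard Smoothing Subproblems for a Class of Stochastic Semi-Infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothing implicit programming method of Ling, Chen, Fukushima and Qi evaluates the second stage objective at a solution of smoothed optimality conditions. We study it, with an arbitrary monotone $C^2$ smoothing kernel, on a class of convex problems whose second stage is a strongly concave quadratic program with $J$ independent linear constraints. There is a threshold amount of strong convexity, independent of the smoothing parameter, at or above which all subproblems are convex and below which their global solution is NP-hard. For every $J\ge2$ the threshold is positive, and the CHKS function is its only minimizer up to scaling. For such $J$ it is finite only if the kernel comes from a self-concordant barrier, and it then equals $\sqrt{\nu J/32}+O(\sqrt\nu)$, where $\nu$ is the barrier parameter. For the CHKS function, the underlying curvature bound extends locally to $C^3$ second stage problems with independent active constraints and a negative definite Lagrangian Hessian.

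**Key words:** *stochastic generalized semi-infinite programming problem, smoothing function, self-concordant barrier, NP-hardness*

**Mathematics Subject Classification:** *90C15, 90C34, 90C31, 90C60*

## 1 Introduction

A stochastic generalized semi-infinite programming problem in expected value form, with finitely many scenarios, is the problem

$$\min_x\ f(x)\quad\text{s. t.}\quad \sum_{l=1}^L p_l\max_u\{g^l(x,u)\mid h^l(x,u)\le0\}\le0. \tag{1.1}$$

Here the $p_l$ are probabilities and each $h^l$ has $J$ components. The inner maximization is called the second stage problem.

Ling, Chen, Fukushima and Qi [6] replace the second stage optimality conditions by

$$\nabla_ug^l(x,u)-\nabla_uh^l(x,u)y=0,\qquad \phi_\varepsilon(y_j,-h^l_j(x,u))=0,\quad j=1,\dots,J, \tag{1.2}$$

where $\phi_\varepsilon$ is the Chen-Harker-Kanzow-Smale (CHKS) smoothing of the minimum function. With $u_l(\varepsilon,x)$ defined by (1.2), their algorithm computes global solutions of

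$$\min_x\ f(x)\quad\text{s. t.}\quad\sum_{l=1}^Lp_l\,g^l(x,u_l(\varepsilon,x))\le\delta \tag{1.3}$$

for parameters $\varepsilon,\delta$ tending to zero. Their convergence theorems use the linear independence constraint qualification (LICQ) and a negative definite Lagrangian Hessian in the second stage. In contrast to the work of Stein and Still [12], strict complementarity is not required. A similar smoothing of equilibrium constraints appears in [5].

This paper asks how hard (1.3) can be when (1.1) is convex, and how much a different smoothing function can help.

The CHKS system (1.2) is the optimality system of a logarithmic barrier problem. Borges, Sagastizábal and Solodov [2] study the objective value at a barrier solution, and its gradient, in two-stage stochastic programming. Pfrommer et al. [10] bound the derivatives of the barrier solution of a parametric quadratic program. Self-concordance is used in [4] to analyze a CHKS smoothing Newton method. Smoothings that optimize the approximation error for a given smoothness are studied in [11].

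The closest earlier work is that of Lou, Luo, Wächter and Wei [7, Example 2.1]. They give a linear second stage problem whose objective value at the barrier solution is nonconvex in $x$. So the possible loss of convexity is known. In their example the negative curvature tends to zero with the barrier parameter. We measure the negative curvature that survives in the limit, for every monotone $C^2$ kernel $\psi$, and determine its computational effect.

For a normalized quadratic second stage with $J$ independent linear constraints, let $\rho_J(\psi)$ be the worst negative curvature created by smoothing. Let $\rho_J^*$ be its value for the CHKS function. We prove the following.

1. We have $\rho_1^*=0$. For $J\ge2$ we have $\rho_J^*>0$ and $J+4<32(\rho_J^*+\frac12)^2\le J+8$.
2. For every $J\ge2$, each kernel other than a rescaled CHKS kernel has $\rho_J(\psi)>\rho^*_J$. Moreover, $\rho_J(\psi)=\infty$ unless $\psi$ comes from a self-concordant barrier.
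3. Suppose that each scenario carries an additional curvature $\rho\ge0$. If $\rho\ge\rho_J(\psi)$, all subproblems are convex. If $\rho<\rho_J(\psi)$, it is NP-hard to solve them within a small constant times $\varepsilon^2$.

Section 2 expresses the smoothed Hessian in terms of a symmetric contraction. Section 3 proves the first two statements and extends the CHKS bound to nonlinear problems. Section 4 proves the third, and Section 5 contains remarks and an example.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the vector of ones, and $e_j$ for the coordinate vectors. The componentwise product is $a\circ b$, and $a^2=a\circ a$. Scalar functions act on vectors componentwise.

## 2 A Reformulation of the Smoothed Hessian

We begin with the smoothing functions to be compared.

**Definition 2.1.** *A kernel is a $C^2$ function $\psi:\mathbb R\to\mathbb R$ such that $0\le\psi'\le1$ and $\psi(t)-\max(t,0)\to0$ as $|t|\to\infty$. Its smoothing function is*
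$$\phi_\varepsilon(y,s)=y-\varepsilon\psi((y-s)/\varepsilon).$$

The zero set of $\phi_1$ is the monotone curve $y=\psi(t)$, $s=\psi(t)-t$, which lies in the nonnegative quadrant. The open set
$$\mathcal O=\{t\mid 0<\psi'(t)<1\}$$
is nonempty, and $y,s>0$ on it.

Every Chen-Mangasarian function [3] with a continuous density of mean zero is a kernel. Examples are the neural network kernel $\log(1+\exp t)$ and the CHKS kernels
$$\psi_c(t)=\tfrac12\big(t+\sqrt{t^2+4c^2}\big),\qquad c>0,$$
whose curves are $ys=c^2$. The kernel used in [6] is $\psi_1$.

For a nonsingular $A\in\mathbb R^{J\times J}$, put $N=AA^T$ and
$$v^A_0(x)=\max_u\{x^Tu-\tfrac12\|u\|^2\mid Au\le0\}.$$
This is half the squared norm of the projection of $x$ onto the cone $\{u\mid Au\le0\}$. It is nonnegative and convex, and its gradient is $1$-Lipschitz. System (1.2) becomes

$$x=u+A^Ty,\qquad s=-Au,\qquad\phi_\varepsilon(y_j,s_j)=0,\quad j=1,\dots,J, \tag{2.4}$$

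and the smoothed value is

$$v^A_\varepsilon(x)=x^Tu-\tfrac12\|u\|^2=\tfrac12\|x\|^2-\tfrac12y^TNy. \tag{2.5}$$

**Lemma 2.1.** *For $\varepsilon>0$, system (2.4) has a unique solution, which is $C^2$ in $(A,x)$. Moreover, $v^A_\varepsilon(\varepsilon x)=\varepsilon^2v_1^A(x)$, and $v_1^A(x)-v_0^A(x)=O(1+\|x\|)$ for fixed $A$.*

*Proof.* The system is homogeneous in $(\varepsilon,x,u,y,s)$, so we may take $\varepsilon=1$. It is then equivalent to

$$Ax=N\psi(t)-\psi(t)+t,\qquad t\in\mathbb R^J. \tag{2.6}$$

The Jacobian of the right side is $N\Delta+E$, where $\Delta=\operatorname{diag}\psi'(t)$ and $E=I-\Delta$. If $(N\Delta+E)\tau=0$, multiplication by $(\Delta\tau)^T$ gives $\Delta\tau=0$, and then $\tau=0$. This argument applies to every diagonal $\Delta$ with entries in $[0,1]$, so the inverse Jacobians are bounded. By Hadamard's theorem [9], the right side of (2.6) is a diffeomorphism of $\mathbb R^J$. Smoothness follows from the implicit function theorem.

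The vector $r=\psi(t)-\max(t,0)$ is bounded. By (2.6), $\max(t,0)$ is the exact multiplier at the point $x-A^{-1}(N-I)r$. If $y^0(x)$ denotes the exact multiplier at $x$, then $A^Ty^0(x)$ is the projection of $x$ onto the polar cone, which is nonexpansive. Hence $A^Ty-A^Ty^0(x)$ is bounded, and (2.5) gives the last assertion. □

**Definition 2.2.** *The threshold of a kernel $\psi$ is*
$$\rho_J(\psi)=-\inf\{w^T\nabla^2v^A_\varepsilon(x)w\mid A\text{ nonsingular},\ x\in\mathbb R^J,\ \|w\|=1\}.$$

The threshold does not depend on $\varepsilon$, because $\nabla^2v^A_\varepsilon(\varepsilon x)=\nabla^2v_1^A(x)$. Block diagonal matrices show that it is nondecreasing in $J$.

On $\mathcal O$ define
$$a(t)=\frac{\psi''(t)}{2[\psi'(t)(1-\psi'(t))]^{3/2}},\qquad b(t)=\psi(t)\sqrt{\frac{1-\psi'(t)}{\psi'(t)}}>0 .$$
For vectors $a,b\in\mathbb R^J$, a symmetric matrix $S$ with $\|S\|\le1$, and a unit vector $z$, put $\eta=(I-S^2)^{1/2}z$ and

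$$\Lambda(a,b;S,z)=\tfrac12+\tfrac12z^TSz+\tfrac14\|\eta\|^2-\tfrac14b^T(I-S)(a\circ\eta^2). \tag{2.7}$$

The first three terms add up to $1-\frac14\|(I-S)z\|^2$, which lies in $[0,1]$.

**Proposition 2.1.** *Fix $t\in\mathcal O^J$. As $(A,x)$ ranges over the pairs satisfying (2.6) and $w$ over the unit vectors, $w^T\nabla^2v_1^A(x)w$ takes exactly the values $\Lambda(a(t),b(t);S,z)$ with $\|S\|<1$ and $\|z\|=1$. In particular, $\Lambda(a(t),b(t);S,z)\ge-\rho_J(\psi)$ whenever $\|S\|\le1$.*

*Proof.* Let dots denote derivatives along the line through $x$ with direction $w$. Put
$$D=\Delta E^{-1},\qquad M=D^{1/2}ND^{1/2},\qquad P=M(I+M)^{-1},\qquad\xi=(\Delta E)^{1/2}\dot t .$$
Then $\dot y=D^{1/2}\xi$ and $\dot s=-D^{-1/2}\xi$. From $s=Ny-Ax$ we obtain
$$(I+M)\xi=D^{1/2}Aw,\qquad\ddot s=N\ddot y.$$
Differentiating $y=\psi(t)$ and $s=\psi(t)-t$ twice gives $E\ddot y+\Delta\ddot s=\psi''(t)\circ\dot t^2$, that is,
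$$D^{-1/2}\ddot y+D^{1/2}\ddot s=2a\circ\xi^2.$$
Therefore $D^{1/2}\ddot s=2P(a\circ\xi^2)$. Since $b=D^{-1/2}y$, formula (2.5) yields

$$w^T\nabla^2v_1^A(x)w=\|w\|^2-\dot y^TN\dot y-2b^TP(a\circ\xi^2). \tag{2.8}$$

Set $S=I-2P$ and $z=M^{-1/2}(I+M)\xi=M^{-1/2}D^{1/2}Aw$. The matrix $M^{-1/2}D^{1/2}A$ is orthogonal, so $\|z\|=\|w\|$. Also $\dot y^TN\dot y=\|Pz\|^2$ and $2\xi=\eta$. Substitution in (2.8) gives (2.7).

Conversely, each $S$ with $\|S\|<1$ determines a positive definite $M$, and hence $N$. Take $A=N^{1/2}$, obtain $x$ from (2.6), and obtain $w$ from $z$. The last assertion follows by continuity. □

## 3 Bounds for the Threshold

The constant $1/32$ in our bounds comes from the following estimate.

**Lemma 3.1.** *In the notation of (2.7), $\|S(a\circ\eta^2)\|\le\|a\|_\infty\|\eta\|/\sqrt2$.*

*Proof.* Since $zz^T\preceq I$, we have $\eta\eta^T\preceq I-S^2$. Hence
$$\|S(a\circ\eta^2)\|^2\le\sum_ja_j^2\eta_j^4-\Big(\sum_ja_j\eta_j^3\Big)^2 .$$
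The right side is the variance of a random variable that equals $a_j\eta_j$ with probability $\eta_j^2$, and $0$ with probability $1-\|\eta\|^2$. Any two of its values differ by at most $\sqrt2\|a\|_\infty\|\eta\|$. A variance is at most one quarter of the squared range. □

For $J\ge2$, let $z^\circ=(e_1-e_2)/\sqrt2$. Given $b\ne0$ with $b_1=b_2$, choose a symmetric matrix $R_b$ that annihilates $z^\circ$, is orthogonal on $(z^\circ)^\perp$, and maps $(e_1+e_2)/\sqrt2$ to $b/\|b\|$. A reflection of $(z^\circ)^\perp$, or its identity map, provides one.

For the kernel $\psi_c$ we have $\mathcal O=\mathbb R$, $a\equiv1/c$ and $b\equiv c$. Thus (2.7) reduces to
$$\Lambda_*(S,z)=\tfrac12+\tfrac12z^TSz+\tfrac14e^TS\eta^2,$$
and $\rho_J^*:=\rho_J(\psi_c)=-\min\Lambda_*$ does not depend on $c$.

**Theorem 3.1.** *For a CHKS kernel, $[-\rho_J^*,\,1+\rho_J^*]$ is the smallest closed interval containing the eigenvalues of all the matrices $\nabla^2v^A_\varepsilon(x)$. We have $\rho_1^*=0$. For $J\ge2$ we have $\rho_J^*>0$ and*
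$$\frac{J+2}{\sqrt{32J}}\le\rho_J^*+\frac12\le\sqrt{\frac{J+8}{32}} .$$

*Proof.* The first assertion follows from $\Lambda_*(-S,z)=1-\Lambda_*(S,z)$. For $J=1$ we have $\Lambda_*=\frac12+\frac14(3S-S^3)$, whose range is $[0,1]$.

Since $\|Sz\|^2+\|\eta\|^2=1$, Lemma 3.1 and the Cauchy-Schwarz inequality give
$$|\Lambda_*-\tfrac12|\le\tfrac12\|Sz\|+\sqrt{J/32}\,\|\eta\|\le\sqrt{(J+8)/32}.$$

For the lower bound take $z=z^\circ$ and $S=\tau zz^T+R_e$ with $\tau=\sqrt{2/J}$. Then $\eta^2=\frac12(1-\tau^2)(e_1+e_2)$, and
$$\Lambda_*-\tfrac12=\tfrac12\tau+(1-\tau^2)\sqrt{J/32}=(J+2)/\sqrt{32J}.$$

Finally, the example in Section 5, which uses only (2.8), shows that $\rho_2^*>0$. □

For a general kernel, define
$$\alpha=\sup_{\mathcal O}|a|,\qquad\beta=\sup_{\mathcal O}b,\qquad\nu=\nu(\psi)=\alpha^2\beta^2 .$$

**Lemma 3.2.** *Every kernel has $\alpha>0$. If $\nu<\infty$, then the following statements hold.*

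*(1) $\mathcal O=\mathbb R$, and there is an increasing bijection $t\mapsto\theta$ of $\mathbb R$ for which $db/d\theta=1-ab$.*

*(2) If $b$ is constant, then $\psi$ is a CHKS kernel.*

*(3) $\nu\ge1$, with equality if and only if $\psi$ is a CHKS kernel.*

*Proof.* On a component of $\mathcal O$, put $\sigma=\sqrt{(1-\psi')/\psi'}$ and $d\theta=\sqrt{\psi'(1-\psi')}\,dt$. Then $b=y\sigma$ and
$$\frac{d\log\sigma}{d\theta}=-a,\qquad\frac{dy}{d\theta}=\frac1\sigma,\qquad\frac{ds}{d\theta}=-\sigma,\qquad\frac{db}{d\theta}=1-ab .$$
Near each end of the component, $\psi'$ takes values arbitrarily close to $0$ or $1$. At a finite end this holds by continuity. At an infinite end it follows from Definition 2.1 and the mean value theorem. So $\log\sigma$ is unbounded near both ends, which shows that $\alpha>0$.

If $\nu<\infty$, then $\alpha$ and $\beta$ are finite, and $\theta$ must be unbounded near both ends. Since $d\theta/dt\le\frac12$, both ends are infinite. This proves (1).

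If $b\equiv c$, then $a\equiv1/c$, so $s-c\sigma$ is constant. Both $s$ and $\sigma$ tend to zero as $\theta\to\infty$. Hence $s=c\sigma$ and $ys=c^2$, which proves (2).

Since $b$ is bounded, $\inf|1-ab|=0$, and so $\alpha\beta\ge1$. If $\alpha\beta=1$, then $d(\beta-b)/d\theta\le-(\beta-b)/\beta$. The function $(\beta-b)\exp(\theta/\beta)$ is then nonnegative and nonincreasing, and it tends to zero as $\theta\to-\infty$. Thus $b\equiv\beta$, and (3) follows from (2). □

**Remark 3.1.** Let $\nu<\infty$, and define $B$ on $(0,\infty)$ by $B'(s)=-y$ along the curve of $\psi$. Then
$$|a|=\frac{|B'''|}{2(B'')^{3/2}},\qquad b=\frac{|B'|}{(B'')^{1/2}},\qquad B''=\sigma^{-2}\ge(\alpha s)^{-2}.$$
So $\alpha^2B$ is a self-concordant barrier with parameter $\nu$, and the inequality $\nu\ge1$ is that of Nesterov and Nemirovskii [8]. The neural network kernel has $a(t)=\cosh(t/2)$, so its $\nu$ is infinite. The same is true whenever $\psi''$ has compact support.

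**Theorem 3.2.** *Let $\psi$ be a kernel and let $J\ge2$.*

*(1) If $\nu=\infty$, then $\rho_J(\psi)=\infty$.*

*(2) If $\nu<\infty$, then $\big|\rho_J(\psi)-\sqrt{\nu J/32}\big|\le\frac54\sqrt\nu$.*

*(3) If $\psi$ is not a CHKS kernel, then $\rho_J(\psi)>\rho_J^*$.*

*Proof.* We write $a_j=a(t_j)$ and $b_j=b(t_j)$.

(1) It suffices to treat $J=2$. There is a sequence of pairs $(t_1,t_2)\in\mathcal O^2$ with $|a_1|b_2\to\infty$. Replacing $t_2$ by $t_1$ where necessary, we may assume $b_1\le b_2$, so that $b_1\le\|b\|/\sqrt2$. Take $z=e_1$ and $S=\frac45R$, where $R$ is symmetric and orthogonal with $Re_1=-\operatorname{sign}(a_1)\,b/\|b\|$. Then $\eta=\frac35e_1$ and
$$\Lambda\le1-\tfrac9{100}|a_1|\big(\tfrac45\|b\|-b_1\big)\le1-\tfrac9{100}\big(\tfrac45-\tfrac1{\sqrt2}\big)|a_1|b_2\to-\infty .$$

(2) Since $\mathcal O=\mathbb R$, Proposition 2.1 covers every point $x$. By Lemma 3.1,
$$\Lambda\ge-\tfrac14\sum_ja_jb_j\eta_j^2-\tfrac14\|b\|\,\|S(a\circ\eta^2)\|\ge-\tfrac14\sqrt\nu-\sqrt{\nu J/32}.$$
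For the other direction take $t_1=t_2$, $z=z^\circ$ and $S=-\operatorname{sign}(a_1)R_b$. Then $\eta=z^\circ$ and
$$\Lambda=\tfrac34-\tfrac14a_1b_1-|a_1|\,\|b\|/\sqrt{32}.$$
Let $|a_1|\to\alpha$, and let $b_j\to\beta$ for $j\ge3$. Using $\nu\ge1$, we obtain
$$\rho_J(\psi)\ge\sqrt{\nu(J-2)/32}-\tfrac34-\tfrac14\sqrt\nu\ge\sqrt{\nu J/32}-\tfrac54\sqrt\nu .$$

(3) We may assume $\nu<\infty$. Fix $(S,z)$ with $\Lambda_*(S,z)=-\rho_J^*<0$. There are two cases.

Suppose first that $a(t)b(t)>1$ for some $t\in\mathbb R$, and take every $t_j$ equal to $t$. Then $\Lambda=X-a(t)b(t)Y$, where $X\ge0$ is the sum of the first three terms of (2.7) and $Y=\frac14e^T(I-S)\eta^2$. Since $X-Y=\Lambda_*<0$, we have $Y>0$. Hence $\Lambda<-\rho_J^*$.

Suppose next that $ab\le1$ everywhere. By Lemma 3.2, $b$ is nondecreasing, bounded and nonconstant. So it has limits $b_-<b_+$ as $\theta\to-\infty$ and $\theta\to+\infty$. At each end, $db/d\theta\to0$ along some sequence, that is, $ab\to1$. Consequently $b_-\ge1/\alpha>0$, and both pairs $(1/b_\pm,b_\pm)$ are limits of pairs $(a(t),b(t))$. For every vector $b\in\{b_-,b_+\}^J$, Proposition 2.1 now gives

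$$-\rho_J(\psi)\le\Lambda_d+\frac14\sum_{i\ne j}\frac{b_i}{b_j}S_{ij}\eta_j^2,\qquad\Lambda_d:=\frac12+\frac12z^TSz+\frac14\sum_jS_{jj}\eta_j^2 . \tag{3.9}$$

Since $S_{jj}\ge-1$,
$$\Lambda_d\ge\tfrac12+\tfrac12z^TSz-\tfrac14\|\eta\|^2=\tfrac14\|z+Sz\|^2\ge0>\Lambda_* .$$
Average (3.9) over the $2^J$ choices of $b$. For $i\ne j$ the mean of $b_i/b_j$ is
$$\mu=\tfrac14(2+b_+/b_-+b_-/b_+)>1.$$
Therefore $-\rho_J(\psi)\le\Lambda_d+\mu(\Lambda_*-\Lambda_d)<\Lambda_*=-\rho_J^*$. □

We next show that, for the CHKS function, the quadratic model is the worst case among regular nonlinear problems. Consider one scenario, with Lagrangian $\mathcal L=g-y^Th$, and let $(\bar u,\bar y)$ satisfy the second stage optimality conditions at $\bar x$.

**Assumption A.** The functions $g$ and $h$ are $C^3$ near $(\bar x,\bar u)$, the LICQ holds at $\bar u$, and $\nabla^2_{uu}\mathcal L(\bar x,\bar u,\bar y)$ is negative definite.

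Under this assumption, system (1.2) with kernel $\psi_1$ has a solution $(u(\varepsilon,x),y(\varepsilon,x))$ that is continuous near $(0,\bar x)$ and equals $(\bar u,\bar y)$ there [6, Proposition 3.4]. For $\varepsilon>0$ it is $C^2$ in $x$ by the implicit function theorem. Put $v_\varepsilon(x)=g(x,u(\varepsilon,x))$ and
$$I_+=\{j\mid\bar y_j>0\},\qquad I_0=\{j\mid\bar y_j=h_j(\bar x,\bar u)=0\}.$$
For a fixed direction $w$ and a set $I$ of active indices, let
$$V_I=\max_\zeta\{(w,\zeta)^T\nabla^2_{(x,u)}\mathcal L\,(w,\zeta)\mid\nabla h_j^T(w,\zeta)=0,\ j\in I\},$$
with derivatives taken at $(\bar x,\bar u,\bar y)$. For $I_+\subseteq I$, this is the second derivative along $w$ of the local value function obtained by imposing the constraints in $I$ as equations. Write $V^+=V_{I_+}$ and $V^-=V_{I_+\cup I_0}$.

**Theorem 3.3.** *Suppose that Assumption A holds. Let $k=|I_0|$ and $\rho_0^*=0$. As $\varepsilon\downarrow0$ and $x\to\bar x$, the quantity $w^T\nabla^2v_\varepsilon(x)w$ stays bounded, and all its limit points lie in*
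$$\big[\,V^--\rho_k^*(V^+-V^-),\ \ V^++\rho_k^*(V^+-V^-)\,\big].$$
*For $k\ge1$, the constant $\rho_k^*$ cannot be decreased at either end.*

*Proof.* At the current point put $s=-h$, $H=-\nabla^2_{uu}\mathcal L$, $A=\nabla_uh^T$, $c=\nabla^2_{ux}\mathcal L\,w$, and
$$N=AH^{-1}A^T,\qquad d=\nabla_xh^Tw+AH^{-1}c,\qquad q=w^T\nabla_{xx}^2\mathcal L\,w+c^TH^{-1}c .$$
Let $\Delta=\operatorname{diag}(y_j/(y_j+s_j))$, and define $E,D,M,P$ as before. Differentiating $\nabla_u\mathcal L=0$ and $y\circ s=\varepsilon^2e$ along $w$ gives

$$\dot u=H^{-1}(c-A^T\dot y),\qquad\dot s=N\dot y-d,\qquad E\dot y+\Delta\dot s=0 . \tag{3.10}$$

Take any sequence $(\varepsilon,x)\to(0,\bar x)$, and pass to a subsequence on which $\Delta$ converges. The limit has entries $1$ on $I_+$ and $0$ on the inactive indices. By the LICQ, the limit of
$$B=E+\Delta^{1/2}N\Delta^{1/2}$$
is positive definite. We have $\det(E+\Delta N)=\det B$ and $I-P=E^{1/2}B^{-1}E^{1/2}$. Hence $\dot y,\dot s,\dot u$ and $P$ converge.

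A second differentiation gives $\ddot s=N\ddot y+r$ with $r$ bounded, and $y\circ\ddot s+s\circ\ddot y=-2\dot y\circ\dot s$. Since $\operatorname{diag}y=\varepsilon D^{1/2}$ and $\operatorname{diag}s=\varepsilon D^{-1/2}$, it follows that
$$y\circ\ddot s=-2P(\dot y\circ\dot s)+(I-P)(y\circ r).$$
The last term tends to zero because $E^{1/2}y\to0$. Now write $g=\mathcal L-y^Ts$ with the multiplier held at its current value. Using $\nabla_u\mathcal L=0$ and (3.10), we find
$$w^T\nabla^2v_\varepsilon(x)w=(w,\dot u)^T\nabla^2_{(x,u)}\mathcal L\,(w,\dot u)-y^T\ddot s=q-\dot y^TN\dot y-y^T\ddot s .$$
This converges to
$$\Theta=q-\dot y^TN\dot y+2e^TP(\dot y\circ\dot s),$$
computed from the limiting $N,d,q,\Delta$. As $\Theta$ is continuous in the entries of $\Delta$ indexed by $I_0$, it suffices to bound it when these entries lie in $(0,1)$.

For inactive $j$ we have $\dot y_j=0$ and $Pe_j=0$. For $j\in I_+$ we have $\dot s_j=0$ and $Pe_j=e_j$. So only the block $P_{00}$ enters $\Theta$. Put
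$$\hat N=N_{00}-N_{0+}N_{++}^{-1}N_{+0},\qquad\hat d=d_0-N_{0+}N_{++}^{-1}d_+ .$$
Block elimination gives
$$\dot s_0=\hat N\dot y_0-\hat d,\qquad\dot y^TN\dot y=d_+^TN_{++}^{-1}d_++\dot y_0^T\hat N\dot y_0,$$
$$I-P_{00}=E_0^{1/2}\big(E_0+\Delta_0^{1/2}\hat N\Delta_0^{1/2}\big)^{-1}E_0^{1/2}.$$
Moreover $V_I=q-d_I^TN_{II}^{-1}d_I$. Thus $V^+-V^-=\|\hat w\|^2$ for $\hat w=\hat N^{-1/2}\hat d$, and
$$\Theta-V^-=\|\hat w\|^2-\dot y_0^T\hat N\dot y_0+2e^TP_{00}(\dot y_0\circ\dot s_0).$$
This is (2.8) in dimension $k$, for the matrix $\hat N^{1/2}$ and the direction $\hat w$, at the point where $\operatorname{diag}\psi_1'(t)=\Delta_0$. By Theorem 3.1 it lies between $-\rho_k^*\|\hat w\|^2$ and $(1+\rho_k^*)\|\hat w\|^2$.

For sharpness, take the model of Section 2 at $\bar x=0$. There $k=J$, $V^-=0$, $V^+=\|w\|^2$, and $\nabla^2v_\varepsilon^A(\varepsilon x)=\nabla^2v_1^A(x)$. □

**Remark 3.2.** Under strict complementarity, as assumed in [12], we have $k=0$ and the Hessians converge. Curvature outside $[V^-,V^+]$ can survive in the limit only if at least two constraints are degenerate.

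## 4 Complexity of the Subproblems

Fix $\rho\ge0$. Let $\mathcal P(J,\rho)$ be the class of problems (1.1) in the variables $(x_0,x)\in\mathbb R\times\mathbb R^n$ with objective $x_0$ and
$$g^l=(C_lx)^Tu-\tfrac12\|u\|^2+\tfrac\rho2\|C_lx\|^2+x^TQx-x_0,\qquad h^l=A_lu .$$
The input consists of rational probabilities $p_l$, rational matrices $C_l\in\mathbb R^{J\times n}$, nonsingular rational matrices $A_l\in\mathbb R^{J\times J}$, and a positive definite rational matrix $Q$. The numbers $n$ and $L$ are arbitrary.

In these problems the LICQ holds everywhere, the Lagrangian Hessian in $u$ is $-I$, and the second stage solution and multiplier are Lipschitz in $x$. For $\varepsilon\ge0$ put
$$F_\varepsilon(x)=\sum_{l=1}^Lp_l\Big(v_\varepsilon^{A_l}(C_lx)+\tfrac\rho2\|C_lx\|^2\Big)+x^TQx .$$
Problem (1.1) amounts to minimizing the strongly convex function $F_0$, whose minimizer is the origin. For every $\delta$, subproblem (1.3) amounts to minimizing $F_\varepsilon$. By the condition number of $F_0$ we mean the Lipschitz constant of its gradient divided by its modulus of strong convexity.

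The next lemma is a classical fact of convex analysis. We include its proof for completeness.

**Lemma 4.1.** *Let $W_0:\mathbb R^J\to\mathbb R$ be continuous and nonconvex, with $W_0(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $W_0(x)+\lambda^Tx$ has at least two global minimizers for some $\lambda$.*

*Proof.* Suppose that the minimizer $x(\lambda)$ is always unique. By Danskin's theorem, the minimum value $\chi(\lambda)$ is differentiable with gradient $x(\lambda)$. Fix $x'$. Testing with $x'-\lambda/\|\lambda\|$ shows that $\chi(\lambda)-\lambda^Tx'\to-\infty$ as $\|\lambda\|\to\infty$. This function therefore has a maximizer, at which $x(\lambda)=x'$. So $W_0$ has a supporting affine function at every point, and it is convex, a contradiction. □

We also use the APX-hardness of the maximum cut problem on cubic graphs [1]. A cubic graph with $m$ vertices has a cut of at least $3m/4$ edges. Hence there is a constant $c_0>0$ such that it is NP-hard to find a cut whose size is within $c_0m$ of the maximum.

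**Theorem 4.1.** *Fix a kernel $\psi$, an integer $J\ge1$ and a number $\rho\ge0$.*

*(1) If $\rho\ge\rho_J(\psi)$, then $F_\varepsilon$ is strongly convex for every problem in $\mathcal P(J,\rho)$ and every $\varepsilon>0$.*

*(2) If $\rho<\rho_J(\psi)$, then there is $\gamma_0>0$ such that, for each fixed rational $\varepsilon>0$, it is NP-hard on $\mathcal P(J,\rho)$ to find a rational point $x$ with*
$$F_\varepsilon(x)\le\min F_\varepsilon+\gamma_0\varepsilon^2 .$$
*The hard instances do not depend on $\varepsilon$ and use only two fixed matrices $A_l$. If $\rho>0$, the condition number of $F_0$ on these instances is at most $1+1/\rho$.*

*Proof.* Statement (1) follows from Definition 2.2. For (2) we may take $\varepsilon=1$, since $F_\varepsilon(\varepsilon x)=\varepsilon^2F_1(x)$. All constants below depend only on $\psi$, $J$ and $\rho$.

*Step 1: a function with two minimizers.* By Definition 2.2 and continuity in $A$, there are a nonsingular rational matrix $A$ and a rational $c>0$ such that
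$$W_0(x)=v_1^A(x)+(\tfrac\rho2+c)\|x\|^2$$
is nonconvex. By Lemma 2.1, $W_0(x)\ge c\|x\|^2-O(1+\|x\|)$. Lemma 4.1 gives $\lambda$ such that $W(x)=W_0(x)+\lambda^Tx$ attains its minimum $W_{\min}$ on a compact set $Z$ with at least two points.

Choose a coordinate function $\pi$ that is not constant on $Z$, and let $\tau_-<\tau_+$ be its extreme values there. Put $d=\tau_+-\tau_-$ and $\kappa(x)=\operatorname{dist}(\pi(x),[\tau_-,\tau_+])$. For small $\gamma>0$ define
$$\mu(\gamma)=\min_x\big\{W(x)-6\gamma\big(d\,\kappa(x)+\kappa(x)^2\big)-\gamma^2(1+\|x\|^2)\big\}.$$
As $\gamma\downarrow0$, the minimizers stay bounded and accumulate only in $Z$, where $\kappa=0$. Hence

$$\mu(\gamma)\ge W_{\min}-o(\gamma). \tag{4.11}$$

*Step 2: the linear term.* We obtain the term $\lambda^Tx$ from the smoothing error of another scenario. Take $t_0\in\mathcal O$, and consider the model of Section 2 in dimension one with the positive scalar
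$$\sqrt{(\psi(t_0)-t_0)/\psi(t_0)}$$
as its matrix. By (2.6), the point $x=0$ corresponds to $t=t_0$. By (2.5), the derivative of the smoothed value there is $-Ny\dot y\ne0$. The derivative at $0$ remains nonzero for a nearby rational scalar $a'$. Put $A'=a'I\in\mathbb R^{J\times J}$ and
$$\varphi(\tau)=v_1^{A'}(\tau e_1)+\tfrac\rho2\tau^2 .$$
Then $\varphi'(0)\neq0$. Since $\varphi$ is $C^2$ and grows at most quadratically, $\varphi(\tau)=\varphi(0)+\varphi'(0)\tau+O(\tau^2)$ uniformly on $\mathbb R$.

Given $\gamma$, we can therefore choose a rational vector $\ell$ close to $\lambda/\varphi'(0)$ and a large integer $K$ so that
$$\hat W(x)=W_0(x)+K\varphi(\ell^Tx/K)-K\varphi(0)$$
satisfies

$$|\hat W(x)-W(x)|\le\gamma^2(1+\|x\|^2)\quad\text{for all }x\in\mathbb R^J. \tag{4.12}$$

*Step 3: the instance.* Let a cubic graph have vertices $1,\dots,m$, edge set $\mathcal E$ and maximum cut size $\mathrm{mc}$. Let $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^J$, and put $T=(K+1)m$. For each vertex $i$ introduce two scenarios:
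$$(p_l,A_l,C_lx)=(1/T,\ A,\ x_i)\qquad\text{and}\qquad(p_l,A_l,C_lx)=(K/T,\ A',\ e_1\ell^Tx_i/K).$$
Define $Q$ by
$$T\,x^TQx=c\sum_i\|x_i\|^2-\gamma\sum_{ij\in\mathcal E}(\pi(x_i)-\pi(x_j))^2 .$$
The edge sum is at most $6\|x\|^2$, so $Q$ is positive definite for $\gamma<c/6$. Up to an additive constant, $TF_1$ equals
$$\Phi(x)=\sum_i\hat W(x_i)-\gamma\sum_{ij\in\mathcal E}(\pi(x_i)-\pi(x_j))^2 .$$

*Step 4: recovering a cut.* Assign to the two sides of a maximum cut two points of $Z$ with $\pi=\tau_-$ and $\pi=\tau_+$. By (4.12),

$$\min\Phi\le m\big(W_{\min}+O(\gamma^2)\big)-\gamma d^2\,\mathrm{mc}. \tag{4.13}$$

For arbitrary $x$, let $\mathrm{cut}(x)$ be the largest size of a cut of the form $\{i\mid\pi(x_i)\le\tau\}$. For rational $x$, such a cut can be found in polynomial time. Let $\tau_i$ be the projection of $\pi(x_i)$ onto $[\tau_-,\tau_+]$, and let $\kappa_i=\kappa(x_i)$. Then
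$$(\pi(x_i)-\pi(x_j))^2\le d\,|\tau_i-\tau_j|+2d(\kappa_i+\kappa_j)+2(\kappa_i^2+\kappa_j^2).$$
Integrating the cut size over $\tau\in[\tau_-,\tau_+]$ gives $\sum_{ij\in\mathcal E}|\tau_i-\tau_j|\le d\,\mathrm{cut}(x)$. Every vertex has degree three, so (4.12) yields

$$\Phi(x)\ge m\,\mu(\gamma)-\gamma d^2\,\mathrm{cut}(x). \tag{4.14}$$

Suppose that $\Phi(x)\le\min\Phi+\gamma^2m$. By (4.11), (4.13) and (4.14),
$$\gamma d^2\big(\mathrm{mc}-\mathrm{cut}(x)\big)\le m\cdot o(\gamma),$$
where the term $o(\gamma)$ does not depend on the graph, on $\ell$ or on $K$. Fix a rational $\gamma$ so small that this forces $\mathrm{mc}-\mathrm{cut}(x)\le c_0m$. Then fix $\ell$ and $K$. The instance can be written down in polynomial time, so hardness holds with $\gamma_0=\gamma^2/(K+1)$.

Finally, $TF_0$ has modulus of strong convexity at least $\rho+2c-12\gamma$. Its gradient has Lipschitz constant at most $1+\rho+2c+(1+\rho)\|\ell\|^2/K$. If $\rho>0$, the ratio is below $1+1/\rho$ provided that $\gamma$ was chosen small enough and $K$ large enough. □

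Theorems 3.1, 3.2 and 4.1 give the following consequences.

**Corollary 4.1.** *For every kernel, global solution of the subproblems (1.3) is NP-hard on $\mathcal P(2,0)$. If $\nu(\psi)=\infty$, then for every $\chi>1$ it is NP-hard with $J=2$ and with $F_0$ of condition number at most $\chi$. For a CHKS kernel, the subproblems of $\mathcal P(1,\rho)$ are convex, while for large $J$ hardness occurs with condition number $1+O(J^{-1/2})$.*

## 5 Final Remarks

We have located the boundary between convex and NP-hard subproblems on the classes $\mathcal P(J,\rho)$. Among monotone $C^2$ kernels applied to each constraint separately, the choice made in [6] is the best possible, and even this choice needs additional curvature of order $\sqrt J$. We have not found a closed form for $\rho_J^*$ when $J\ge2$. Theorem 3.1 determines it within $O(J^{-1/2})$.

The hardness does not conflict with the convergence theorems of [6]. It concerns the requirement that each subproblem be solved globally, and it occurs at accuracy of order $\varepsilon^2$. On our instances this order is exact, since (4.14) shows that $F_\varepsilon(0)-\min F_\varepsilon=O(\varepsilon^2)$ uniformly in the graph.

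The obstruction disappears if the barrier term is kept in the smoothed value, as recommended in [7]. Indeed,
$$\max_u\Big\{x^Tu-\tfrac12\|u\|^2+\varepsilon^2\sum_j\log(-Au)_j\Big\}$$
is a supremum of affine functions of $x$. Our results show that, for $J\ge2$, no change of kernel achieves the same effect.

We close with the example used in Theorem 3.1.

**Example.** Take the kernel $\psi_1$ and
$$A=\begin{pmatrix}2&0\\10&3\end{pmatrix},\qquad N=\begin{pmatrix}4&20\\20&109\end{pmatrix},\qquad x=\begin{pmatrix}23/2\\13/3\end{pmatrix},\qquad w=\begin{pmatrix}30\\10\end{pmatrix}.$$
Since $Ax=(23,128)=Ne-e$, system (2.4) with $\varepsilon=1$ has $y=s=e$. Thus $D=I$, $M=N$ and $a=b=e$. The equation $(I+N)\xi=Aw=(60,330)$ gives $\dot y=\xi=(0,3)$. Also
$$Pe=e-(I+N)^{-1}e=(2/5,\ 11/10).$$
By (2.8), for every $\varepsilon>0$,
$$w^T\nabla^2v^A_\varepsilon(\varepsilon x)w=1000-981-2\cdot\tfrac{11}{10}\cdot9=-\tfrac45 .$$
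Hence $\rho_2^*>0$.
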